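# Limits of uniform phase encoding and phase estimation over noisy bosonic channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entanglement can raise the communication rate over a noisy bosonic channel above the unassisted capacity, even with binary phases detected one symbol at a time. Shi, Zhang and Zhuang proposed to extend this gain to many bits per symbol by estimating a uniformly distributed continuous phase, and left open whether this can succeed. We show that the scheme stays below the unassisted capacity for every entangled probe and every receiver, provided that a symbol occupies at least two modes or that the received signal averages at most one photon per mode. For weak signals the same holds for all sufficiently large equiprobable phase-shift keying alphabets, although two, three and four phases can give an advantage. We also show that, with unlimited modes, entanglement converts thermal noise into pure loss. Finally, we find the optimal quantum Fisher information per mode for phase estimation in the many-mode limit, at every loss, noise and brightness and with adaptive protocols allowed.

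## I. Introduction

Entanglement remains useful in communication [1] and sensing [2] even when noise destroys it in transit. For the thermal-loss channel, Shi, Zhang and Zhuang [3] showed that phase modulation of two-mode squeezed vacuum (TMSV) approaches the entanglement-assisted (EA) capacity at high noise. With binary phases, their symbol-by-symbol receivers reach up to twice the unassisted capacity $C$. Later designs obtain a logarithmically large advantage by detecting codewords jointly [4–6].

A binary symbol carries at most one bit. Reference [3] therefore also considered a uniformly distributed continuous phase, decoded by phase estimation. Entanglement doubles the Fisher information in the regime studied there, yet the simulations showed no advantage over $C$. The authors attributed this to the finite number of modes and left the optimization open. Standard bounds on the information in an optical phase [7–9] cannot decide the question. They rest on the photon-number entropy, which scales as $E\ln(1/E)$ for a weak field of $E$ photons, whereas $C$ is linear in the energy.

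The optimal probe for noisy phase estimation was also left open in Ref. [3]. There, TMSV was shown to meet the quantum Fisher information (QFI) bound of Gagatsos *et al.* [10] only in a joint limit of strong noise, high loss and weak signal. Górecki *et al.* [11] later gave a bound for the continuous-time problem and attained it at large photon number.

This paper has three contributions: 1) a proof that uniform phase encoding cannot beat $C$, under the conditions in Theorems 1 and 2 (Section IV); 2) a many-mode conversion of thermal noise into pure loss, which also shows that small alphabets can beat $C$ (Sections V A and V B); and 3) the exact many-mode QFI limit, with probes that approach it (Section V C).

## II. Overview

A symbol consists of $M$ signal modes in an arbitrary state shared with an arbitrary idler. The signal contains $MN_S>0$ photons on average. The sender applies the same phase $\theta$ to all $M$ modes and transmits them. The receiver makes any joint measurement on the outputs and the idler, with outcome $Y$. For uniformly distributed $\theta$, the rate is
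$$R=I(\theta;Y)/M .$$
Information is measured in nats.

The obstruction comes from the nonnegativity of photon number. Every detection amplitude is a power series in $e^{i\theta}$ with no negative powers, and such a series cannot concentrate on the circle without a cost in energy. This limits the information to one nat per effective received photon, which an unentangled transmitter already reaches at low energy. On a small alphabet, high powers of $e^{i\theta}$ coincide with low negative powers, and the limit can be exceeded.

## III. Thermal-loss channels: Preliminaries

Throughout, $0<\kappa<1$ and $N_B>0$. The phase shift $\hat U_\theta=e^{i\theta\hat n}$, followed by the thermal-loss channel $\mathcal L^{\kappa,N_B}$, gives
$$\hat a_R=\sqrt\kappa\,e^{i\theta}\hat a_S+\sqrt A\,\hat e_1+\sqrt{N_B}\,\hat e_2^\dagger,\qquad A=N_B+1-\kappa, \tag{1}$$
where $\hat e_1,\hat e_2$ are in vacuum. Equivalently, the channel is a pure loss followed by a quantum-limited amplifier [12]:
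$$\mathcal L^{\kappa,N_B}=\mathcal A_G\circ\mathcal L^{\eta,0},\qquad G=N_B+1,\quad \eta=\kappa/G. \tag{2}$$

The unassisted capacity is $C=g(N_B+\kappa N_S)-g(N_B)$, where $g(x)=(x+1)\ln(x+1)-x\ln x$ [13]. Put $s=\kappa N_S/(2N_B+1)$. Since $g'(x)>1/(x+1/2)$,
$$C>\ln(1+2s)\ge\frac{2s}{1+s}=\frac{\kappa N_S}{N_B+(1+\kappa N_S)/2}. \tag{3}$$

We define the QFI through the Uhlmann fidelity $\mathcal F$,
$$\mathcal J=\limsup_{d\theta\to0}\;8\,\frac{1-\sqrt{\mathcal F(\hat\rho_\theta,\hat\rho_{\theta+d\theta})}}{d\theta^2}. \tag{4}$$
In our notation, its value for one TMSV pair [3] is
$$\mathcal J^{\rm TMSV}=\frac{4\kappa N_S(N_S+1)}{\kappa+A(N_S+1)+N_BN_S}. \tag{5}$$

## IV. Limits of encoding—large phase alphabets

### A. Continuous phase modulation

Let $H_j=1+1/2+\dots+1/j$, with $H_0=0$.

**Theorem 1.** *Let $\theta$ be uniform on $[0,2\pi)$, and let the random variable $j$ count the signal photons that survive the pure loss in Eq. (2). For every probe and measurement,*
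$$I(\theta;Y)\le\mathbb E[H_j]\le\min\left\{\frac{\kappa MN_S}{N_B+1},\;2\ln\Big(1+\frac{\kappa MN_S}{2N_B+2-\kappa}\Big)\right\}. \tag{6}$$
*Consequently, $R<C$ whenever $M\ge2$ or $\kappa N_S\le1$.*

The proof is in Appendix A. Its analytic input is a Hardy-space inequality conjectured by Brevig *et al.* [14] and proved by Llinares [15], building on Kulikov [16]. The linear bound in Eq. (6) needs only an older inequality of Weissler [17].

The constant $\kappa/(N_B+1)$ is optimal. With $E=\eta MN_S$, a coherent probe and heterodyne detection give $\sqrt E e^{i\theta}$ plus standard complex Gaussian noise, so that $I=E-O(E^2)$. The best information per photon about a uniform phase is therefore the same with and without entanglement.

The deficit grows in the regime for which continuous encoding was intended. Writing $I=I(\theta;Y)$, Eqs. (3) and (6) give
$$\frac RC<\frac{(1+s)\,I}{2(e^{I/2}-1)} .$$
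The parameters of Ref. [3] have $s\approx5\times10^{-11}$. There, any such scheme carrying at least one bit per symbol has $R<0.84\,C$.

The bound also survives joint detection of independently modulated symbols. By independence, the total information is at most $\sum_i I(\theta_i;Y\,|\,\text{all other phases})$, and in each term the other symbols can be counted as part of the idler. Moreover, for a symbol-by-symbol estimator whose error distribution does not depend on $\theta$, the uniform prior is optimal, so no outer code helps. This is consistent with the Holevo rate computed in Ref. [3], which requires a measurement designed for the codebook.

### B. Discrete phase modulation

The conclusion is not an artifact of the continuum limit.

**Theorem 2.** *There is an absolute constant $Q_0$ with the following property. If $Q\ge Q_0$ and $\theta$ is uniform on $Q$ equally spaced phases, then for every $M$, probe and measurement,*
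$$I(\theta;Y)\le\frac{\kappa MN_S}{N_B+3/4}. \tag{7}$$
*Consequently, $R<C$ whenever $\kappa N_S\le1/2$.*

The proof, in Appendix B, uses compactness and gives no numerical value for $Q_0$. Section V B shows that $Q_0\ge5$.

## V. Optimal probe structures

### A. Converting thermal noise into loss

Nair and Gu [18] obtained limits on quantum illumination by discarding the amplifier in Eq. (2), as we do in Theorems 1 and 2. We now show that this step loses nothing when modes are unlimited.

Let $\hat c_i$ be idler modes and $\hat K_+=\hat K_-^\dagger=\sum_{i=1}^M\hat a_{S,i}^\dagger\hat c_i^\dagger$. With $(x)_n=x(x+1)\cdots(x+n-1)$, define
$$|\Phi_n\rangle=\hat K_+^n|0\rangle/\sqrt{n!\,(M)_n}. \tag{8}$$
The encoding $|n\rangle\mapsto|\Phi_n\rangle$ preserves the signal photon number.

**Theorem 3.** *There are decoding channels $\mathcal D_M$, from the $M$ outputs and $M$ idlers to one mode and independent of $\theta,\kappa,N_B$, with the following property. Fix a single-mode state $\hat\xi$, possibly entangled with an ancilla. Encode it as above, send the signal modes through Eq. (1), and apply $\mathcal D_M$. As $M\to\infty$, the result converges in trace norm, uniformly in $\theta$, to $\mathcal L^{\eta,0}(\hat U_\theta\hat\xi\hat U_\theta^\dagger)$.*

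The proof is in Appendix C, and the construction can be applied to each mode of a multimode probe. At fixed total energy and with unlimited modes, the thermal channel and the pure-loss channel therefore have the same optimal Bayes risk for nonadaptive probes. This holds for every prior and every bounded cost function.

The closest earlier results are the conversions of weak TMSV into approximately coherent states [6,19], and target detection with high-dimensional single-photon Bell states [20]. Theorem 3 covers arbitrary superpositions of photon numbers, at any loss and noise.

### B. Advantage with small alphabets

Take $\hat\xi$ coherent with $MN_S=1/(2\eta)$ photons. The decoded state tends to a coherent state with half a photon. For $Q$ phases, the square-root measurement on this state errs by $d$ steps with probability
$$P(d)=\frac1Q\Big|\sum_{r=0}^{Q-1}\sqrt{\lambda_r}\,e^{2\pi ird/Q}\Big|^2,\qquad \lambda_r=\sum_{j\equiv r \bmod Q}\frac{e^{-1/2}}{2^j\,j!}.$$

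| $Q$ | $P(0),P(1),\dots$ | $I(\theta;Y)$ |
|---|---|---|
| 2 | 0.9649, 0.0351 | 0.541 |
| 3 | 0.8690, 0.0655, 0.0655 | 0.620 |
| 4 | 0.7383, 0.1117, 0.0384, 0.1117 | 0.547 |

Concavity of $g$ gives $MC\le\frac12(N_B+1)\ln(1+1/N_B)<0.525$ for $N_B\ge10$. At such noise levels, all three alphabets beat $C$ once $M$ is large.

### C. Optimum noisy phase estimation

Consider any protocol that uses the channel of Eq. (1) $M$ times, with arbitrary ancillas and $\theta$-independent operations between uses. Require that it send at most $MN_S$ photons on average for each $\theta$. Let $\mathcal J_M$ be the supremum of the final QFI over these protocols.

**Theorem 4.** *For all $N_S>0$, we have $\mathcal J_M\le M\mathcal J^\star$ for every $M$, and $\mathcal J_M/M\to\mathcal J^\star$ as $M\to\infty$, where*
$$\mathcal J^\star=\frac{4\kappa N_S(N_S+1)}{A(N_S+1)+N_BN_S}. \tag{9}$$
*The limit is approached without adaptivity by probes of the form*
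$$e^{r(\hat K_+-\hat K_-)}\sum_n\xi_n|\Phi_n\rangle, \tag{10}$$
*where the $\xi_n$ are the amplitudes of a truncated single-mode squeezed vacuum.*

The proof is in Appendix D. The upper bound uses the channel-purification method [21], whose asymptotic tightness is known in finite dimensions [22]. The probe is an analogue of the spin-squeezed states used there. The bound of Ref. [11] is the short-time limit of Eq. (9).

Comparing Eqs. (5) and (9) gives
$$\frac1{\mathcal J^{\rm TMSV}}=\frac1{\mathcal J^\star}+\frac1{4N_S(N_S+1)}.$$
Independent TMSV pairs are thus never exactly optimal in the many-mode limit. At $\kappa=0.9$, $N_B=0.1$ and $N_S=1$, they fall short by a factor of 2.8. They are asymptotically optimal as $N_B\to\infty$ for every $\kappa$ and $N_S$, which removes two restrictions in Ref. [3]. In that limit, the upper bound used in Ref. [3] exceeds $\mathcal J^\star$ by the factor $(2N_S+1)/[(1-\kappa)(N_S+1)]$.

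## VI. Conclusion

For symbols of two or more modes, the absence of an advantage for continuous encoding in Ref. [3] cannot be remedied by a better estimator, receiver or entangled source. For weak signals, the same is true of all sufficiently large equiprobable phase-shift keying alphabets. For local phase estimation, Eq. (9) gives the full improvement over TMSV that is available with many modes.

We have not determined whether $Q_0=5$, whether $R<C$ also holds for $M=1$ with $\kappa N_S>1$, or which probe maximizes the QFI at finite $M$. Optical circuits for the decoder $\mathcal D_M$ and the probes of Eq. (10) also remain to be designed.

## Appendix A: Information in a continuous phase

### 1. Detection amplitudes

Each of the following steps can only increase $I(\theta;Y)$. Purify the probe and give the purifying system to the receiver. Absorb the amplifier of Eq. (2) into the measurement. Dilate the loss to beam splitters, and apply the phase after them, since it commutes with the loss channel. The joint state is then
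$$\sum_{j,k\ge0}e^{ij\theta}|\Psi_{j,k}\rangle,$$
where $|\Psi_{j,k}\rangle$ has $j$ surviving and $k$ lost photons. These vectors are orthogonal, with $\|\Psi_{j,k}\|^2=\Pr(j,k)$. Given $n=j+k$, the distribution of $j$ is
$$P_j=\binom nj\eta^j(1-\eta)^{n-j}.$$

Mutual information is a supremum over finite partitions of the outcomes, so it suffices to treat finite measurements. Refine the measurement into countably many rank-one elements, and also count the photons in each loss mode. This gives vectors $|y\rangle$ with $\sum_y|y\rangle\langle y|=1$, each with a definite $k$. Then
$$P(y|\theta)=|f_y(e^{i\theta})|^2,\qquad f_y(z)=\sum_j f_{y,j}z^j,\qquad f_{y,j}=\langle y|\Psi_{j,k}\rangle .$$

In Appendices A and B, $\langle\cdot\rangle$ is the average over the uniform phase, and ${\rm Ent}(F)=\langle F\ln F\rangle-\langle F\rangle\ln\langle F\rangle$. For the refined measurement,
$$I(\theta;Y)=\sum_y{\rm Ent}(|f_y|^2),\qquad\sum_{y:\,k(y)=k}|f_{y,j}|^2=\Pr(j,k). \tag{A1}$$

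### 2. Entropy inequality

**Lemma 1.** *If $f=\sum_{j\ge0}f_jz^j$ has square-summable coefficients, then ${\rm Ent}(|f|^2)\le\sum_jH_j|f_j|^2$.*

*Proof.* Theorem 2.1 of Ref. [15] states that, for $\alpha>1$ and analytic $f$,
$$\langle|f|^{2\alpha}\rangle^{1/\alpha}\le\sum_j|f_j|^2\prod_{i=1}^j\Big(1+\frac{\alpha-1}i\Big).$$
The two sides agree at $\alpha=1$. For a polynomial, their right derivatives there are ${\rm Ent}(|f|^2)$ and $\sum_j H_j|f_j|^2$. For general $f$, the partial sums converge in $L^2$, and almost everywhere along a subsequence. Fatou's lemma applies because $x\ln x\ge-1/e$. ∎

Lemma 1 and Eq. (A1) give $I\le\mathbb E[H_j]$. Since $H_j\le j$, they also give $I\le\eta MN_S$.

### 3. Average over photon loss

Use $H_j=\int_0^1[1-(1-t)^j]\,dt/t$ and $\mathbb E[(1-t)^j|n]=(1-\eta t)^n$ to obtain
$$\mathbb E[H_j|n]=\sum_{i=1}^n\frac{1-(1-\eta)^i}{i}.$$
Put $x=\eta/(2-\eta)=\kappa/(2N_B+2-\kappa)$, so that $1-\eta=e^{-2\,{\rm artanh}\,x}$. Then
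$$(1-\eta)^i\ge\frac{1-ix}{1+ix}$$
for each positive integer $i$. For $ix<1$ this follows from $i\,{\rm artanh}\,x\le{\rm artanh}(ix)$, and otherwise the right side is nonpositive. Hence
$$\mathbb E[H_j|n]\le\sum_{i=1}^n\frac{2x}{1+ix}\le2\ln(1+nx).$$
Jensen's inequality in $n$ completes Eq. (6).

For $M\ge2$, Bernoulli's inequality and Eq. (3) give
$$I\le2\ln(1+Ms)\le M\ln(1+2s)<MC.$$
For $\kappa N_S\le1$, Eq. (3) gives $\eta N_S<C$. This proves Theorem 1.

## Appendix B: Information in a discrete phase

### 1. Discrete entropy inequality

Let ${\rm Ent}_Q$ denote the entropy functional on the $Q$th roots of unity. Set $h_0=0$ and $h_j=(2j+1)/3$ for $j\ge1$, and write $\|f\|_h^2=\sum_jh_j|f_j|^2$. Note that $h_1=H_1$, and that $h_j>H_j$ for $j\ge2$.

**Lemma 2.** *For all sufficiently large $Q$ and every polynomial $f$ of degree below $Q$,*
$${\rm Ent}_Q(|f|^2)\le\|f\|_h^2+2|f_1f_{Q-1}|. \tag{B1}$$

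*Proof.* Suppose that $f$ contains only powers $j\ge d\ge1$. The Hausdorff–Young and Hölder inequalities give
$$\|f\|_5\le\Big(\sum_j|f_j|^{5/4}\Big)^{4/5}\le\epsilon_d\|f\|_h,\qquad\epsilon_d=\Big(\sum_{j\ge d}h_j^{-5/3}\Big)^{3/10}. \tag{B2}$$
This holds on the circle, and on the $Q$th roots of unity when the degree is below $Q$. The constant $\epsilon_d$ is independent of $Q$ and tends to zero as $d\to\infty$.

Assume that polynomials $f^{(Q)}$ violate Eq. (B1) along a sequence $Q\to\infty$. By homogeneity, normalize them by $\sum_j|f_j^{(Q)}|^2=1$.

*Step 1: the violators approach a constant.* Jensen's inequality and Eq. (B2) give
$$\|f^{(Q)}\|_h^2<{\rm Ent}_Q(|f^{(Q)}|^2)\le\ln\|f^{(Q)}\|_4^4\le4\ln\big(1+\epsilon_1\|f^{(Q)}\|_h\big).$$
So $\|f^{(Q)}\|_h$ is bounded. Pass to a subsequence whose coefficients converge to those of some $f$. By Eq. (B2) the tails are uniformly small, so $\|f\|_2=1$.

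The function $|\zeta|^2\ln|\zeta|^2$ has gradient $O(1+|\zeta|^2)$. Truncation at degree $d$ therefore changes each entropy by $O(\epsilon_d)$, uniformly in $Q$. For the truncated polynomials the Riemann sums converge. Thus
$${\rm Ent}(|f|^2)=\lim{\rm Ent}_Q(|f^{(Q)}|^2)\ge\limsup\|f^{(Q)}\|_h^2\ge\|f\|_h^2. \tag{B3}$$

Lemma 1 now forces $f=f_0+f_1z$. Let $t=\min(|f_0|^2,|f_1|^2)$. The Fourier series of $\ln|f|^2$ gives ${\rm Ent}(|f|^2)=2t+\ln(1-t)$, which is below $t$ unless $t=0$. So the entropy is zero, and Eq. (B3) yields $\|f^{(Q)}\|_h\to0$.

*Step 2: there is no violation near a constant.* Rescale so that
$$f^{(Q)}=1+u,\qquad u=bz+w,\qquad w=\sum_{j=2}^{Q-1}w_jz^j.$$
Put $\omega=\|w\|_h$ and $\Delta=|b|^4+\omega^2$. Then $\Delta>0$ and $\Delta\to0$. With $\varphi(x)=x\ln x-x+1$,
$${\rm Ent}_Q(|1+u|^2)=\langle\varphi(|1+u|^2)\rangle-\varphi(1+|b|^2+\|w\|_2^2).$$
The subtracted term equals $|b|^4/2+o(\Delta)$. For the first term we use an expansion that holds uniformly for $u\in\mathbb C$:
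$$\varphi(|1+u|^2)=|u|^2+{\rm Re}\Big(u^2+u^2\bar u-\frac{u^3}3+\frac{u^4}6-\frac{u^3\bar u}3\Big)+O(|u|^5).$$

Insert $u=bz+w$. By Eq. (B2), the following contributions average to $o(\Delta)$:

- the remainder, which is $O(|b|^5+\omega^5)$;
- cubic and quartic terms with at least two factors of $w$ or $\bar w$, which are $O((|b|+\omega)\omega^2)$;
- quartic terms with one such factor, which are $O(|b|^3\omega)$.

Cubic and quartic terms without $w$ average to zero for $Q>4$. What remains is
$$|b|^2+\|w\|_2^2+{\rm Re}\Big(2bw_{Q-1}+b^2\bar w_2-b^2w_{Q-2}+\sum_{j=2}^{Q-2}w_jw_{Q-j}\Big).$$
The last two terms are $O(\Delta/\sqrt Q)$, because each product contains a coefficient of index at least $Q/2$.

Finally, $|b|^2|w_2|\le\frac35\|w\|_2^2+\frac5{12}|b|^4$ and $\|w\|_2^2\le\frac35\omega^2$. Therefore
$${\rm Ent}_Q(|1+u|^2)\le|b|^2+\omega^2+2|bw_{Q-1}|-\frac{\omega^2}{25}-\frac{|b|^4}{12}+o(\Delta).$$
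For large $Q$, this contradicts the assumed violation. ∎

### 2. Average over photon loss

Choose $Q_0\ge26$ so that Lemma 2 holds for $Q\ge Q_0$. In Eq. (A1), group the powers by $r=j\bmod Q$. Since the $|\Psi_{j,k}\rangle$ are orthogonal, the squared coefficients now sum to $\Pr(r,k)$.

For an outcome with $k$ lost photons, use
$$2|f_1f_{Q-1}|\le\delta_k|f_1|^2+\delta_k^{-1}|f_{Q-1}|^2,\qquad\delta_k=\frac18\min\Big\{1,\frac{\eta(k+1)}{1-\eta}\Big\}.$$
This gives
$$I\le\mathbb E\big[h_r+\delta_k\mathbf 1_{r=1}+\delta_k^{-1}\mathbf 1_{r=Q-1}\big].$$

For $j\ge1$ we have $h_r\le h_j=j-(j-1)/3$. When $r=1$ and $j>1$, we also have $h_r+\delta_k\le h_j$. Conditioned on $n$, the expectation is therefore at most
$$\eta n-\sum_{j\ge2}\frac{j-1}3P_j+\delta_{n-1}P_1+\sum_{j\le n,\;j\equiv-1\bmod Q}\frac{P_j}{\delta_{n-j}}. \tag{B4}$$

Now use $P_j/P_{j-1}=(n-j+1)\eta/[j(1-\eta)]$, together with $P_1\le\eta n$ and $\min\{1,\eta/(1-\eta)\}\le2\eta$. They give
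$$\delta_{n-1}P_1\le\frac{\eta^2n}4+\frac{P_2}4,\qquad\frac{P_j}{\delta_{n-j}}\le8P_j+\frac8jP_{j-1}.$$
Every index in the last sum of Eq. (B4) has $j\ge25$. The negative sum therefore absorbs all the terms in $P_2$, $P_j$ and $P_{j-1}$. Averaging over $n$,
$$I\le\eta\Big(1+\frac\eta4\Big)MN_S\le\frac{\kappa MN_S}{N_B+3/4}.$$
Together with Eq. (3), this proves Theorem 2.

## Appendix C: The pair-number decoder

Let $\hat J_+=\hat J_-^\dagger=\sum_i\hat a_{R,i}^\dagger\hat c_i^\dagger$. Let $\hat X=[\hat J_-,\hat J_+]=\hat n_R+\hat n_I+M$, where $\hat n_R$ and $\hat n_I$ are the total output and idler photon numbers. If $\hat J_-v=0$ and $\hat Xv=xv$, then
$$\hat J_-\hat J_+^mv=m(x+m-1)\hat J_+^{m-1}v. \tag{C1}$$

Each photon-number sector is finite dimensional, and splits orthogonally into the kernel of $\hat J_-$ and the range of $\hat J_+$. Iterating this splitting and using Eq. (C1), we identify the output–idler space unitarily with $\ell^2\otimes\ker\hat J_-$ through
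$$|m\rangle\otimes v\;\longleftrightarrow\;\hat J_+^m[m!\,(\hat X)_m]^{-1/2}v.$$
The decoder $\mathcal D_M$ keeps the first factor. Let $\hat\Pi$ project onto $\ker\hat J_-$. It commutes with $\hat X$, and Eq. (C1) gives $\hat J_+\hat J_-\ge M(1-\hat\Pi)$.

The loss replaces $\hat a_{S,i}^\dagger$ by $\sqrt\eta\,\hat a_i^\dagger+\sqrt{1-\eta}\,\hat l_i^\dagger$, where $\hat l_i$ is a loss mode. The amplifier isometry $\hat V$ satisfies $\hat V\hat a_i^\dagger=G^{-1/2}\hat a_{R,i}^\dagger\hat V$. By the binomial theorem, the purified output for the input $|\Phi_n\rangle$ is
$$\sum_{j+k=n}\sqrt{P_j}\,e^{ij\theta}|j,k\rangle_M,\qquad|j,k\rangle_M=\frac{\hat J_+^j|\chi_k\rangle}{\sqrt{G^j\,j!\,(M+k)_j}}. \tag{C2}$$
Here $|\chi_k\rangle$ is the state $|\Phi_k\rangle$ of the loss and idler modes, tensored with the purified amplifier output for vacuum input. Each $|j,k\rangle_M$ is a unit vector, because $j$ photons survive with probability $P_j$.

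In $|\chi_k\rangle$ the outputs are independent thermal modes with mean $N_B$. They are also independent of the idlers, which hold exactly $k$ photons. Hence $\|\hat J_-\chi_k\|^2=kN_B$, and
$$\|(1-\hat\Pi)\chi_k\|^2\le kN_B/M.$$
By the law of large numbers, $\hat X/(GM)\to1$ in probability in this state.

The overlap of $|j,k\rangle_M$ with $|j\rangle\otimes\hat\Pi|\chi_k\rangle$ is
$$\langle\chi_k|\,\hat\Pi\,\sqrt{\frac{(\hat X)_j}{G^j(M+k)_j}}\,|\chi_k\rangle .$$
The square root is nonnegative and tends to one in probability, so the lower limit of the overlap is at least one. Both vectors have norm at most one, so their distance tends to zero for fixed $j$ and $k$.

The vectors $\hat\Pi|\chi_k\rangle$ are orthogonal for different $k$, and their norms tend to one. Thus Eq. (C2) approaches a dilation of the pure-loss channel, uniformly in $\theta$. Linearity proves Theorem 3 for inputs of bounded photon number, with any ancilla. Truncation and contractivity of the trace norm extend it to all inputs.

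## Appendix D: Precision limit of noisy phase estimation

### 1. Upper bound

A known phase can be absorbed into the protocol, so we compare $\theta$ with $0$. The operators
$$\hat u_1=\hat a_S-\sqrt{\kappa/A}\,\hat e_1,\qquad\hat u_2=\hat a_S+\sqrt{\kappa/N_B}\,\hat e_2^\dagger$$
commute with $\hat a_R$ and $\hat a_R^\dagger$ at $\theta=0$. For $t\in[0,1]$, set
$$\hat W=(1-t)\,\hat u_1^\dagger\hat u_1+t\,(\hat u_2\hat u_2^\dagger-1).$$
The Gaussian unitary $e^{-i\theta\hat W}$ acts only on the discarded outputs. Inserting it after the phase shift gives another dilation $\hat V_\theta$ of the same channel, with
$$\hat T=\hat V_0^\dagger\hat V_\theta=\langle00|e^{-i\theta\hat W}|00\rangle\,e^{i\theta\hat n}.$$

The coherent-state kernel of $\hat T$ is Gaussian. Also, $\hat T$ commutes with $\hat n$, because $\hat W$ conserves $\hat n+\hat e_1^\dagger\hat e_1-\hat e_2^\dagger\hat e_2$. Hence $\hat T=\gamma\,\zeta^{\hat n}$, where $|\gamma|,|\zeta|\le1$ since $\hat T$ is a contraction.

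Direct calculation gives
$$(\hat n-\hat W)|n,0,0\rangle=(1-t)\sqrt{\frac{\kappa n}A}\,|n-1,1,0\rangle-t\sqrt{\frac{\kappa(n+1)}{N_B}}\,|n+1,0,1\rangle .$$
This vector is orthogonal to $|n,0,0\rangle$, and its squared norm is
$$\alpha(n)=(1-t)^2\frac{\kappa n}A+t^2\frac{\kappa(n+1)}{N_B}.$$
Therefore $\gamma\zeta^n=1-\theta^2\alpha(n)/2+o(\theta^2)$ for each fixed $n$. Use this for $n=0$ and $n=1$. Since $\alpha$ is affine and increasing,
$$|1-\gamma\zeta^n|\le|1-\gamma|+n|1-\zeta|\le\frac{\theta^2}2\big[\alpha(n)+o(1)(n+1)\big], \tag{D1}$$
where $o(1)$ is independent of $n$.

Purify the whole protocol, using $\hat V_\theta$ for each channel use. Intermediate operations preserve the overlap between the runs at $0$ and at $\theta$. A channel use changes it by $\langle\Psi_0|\hat T-1|\Psi_\theta\rangle$. By the Cauchy–Schwarz inequality, the modulus of this change is at most the average of $\langle|1-\hat T|\rangle$ over the two runs.

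Sum over the $M$ uses, and apply Eq. (D1), the energy constraint and Uhlmann's theorem. The result is
$$1-\sqrt{\mathcal F}\le\tfrac12\theta^2M[\alpha(N_S)+o(1)].$$
Thus $\mathcal J_M\le4M\min_t\alpha(N_S)=M\mathcal J^\star$.

### 2. Achievability

Fix $\epsilon>0$. By truncating a squeezed vacuum, choose a single-mode unit vector $\xi$ that has finitely many nonzero amplitudes, all real and at even $n$, and that satisfies $\|(\hat a^\dagger-\hat a)\xi\|^2<\epsilon$.

Let $\hat O_0=i(\hat K_+-\hat K_-)$. It commutes with the squeezer in Eq. (10), and
$$\hat K_+|\Phi_n\rangle=\sqrt{(n+1)(n+M)}\,|\Phi_{n+1}\rangle.$$
For large $M$, the probe therefore has $\langle\hat O_0\rangle=0$ and $\langle\hat O_0^2\rangle\le\epsilon M$.

Let $\bar n$ be the mean photon number of $\xi$. Before the squeezer, $\langle\hat K_\pm\rangle=0$ by parity. After it,
$$\langle\hat n_S\rangle=\langle\hat n_I\rangle=\Big(\frac M2+\bar n\Big)\cosh2r-\frac M2,\qquad\langle\hat K_-\rangle=\Big(\frac M2+\bar n\Big)\sinh2r.$$
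For large $M$ we can choose $r$ so that $\langle\hat n_S\rangle=MN_S$. Then $\langle\hat K_-\rangle^2=M^2N_S(N_S+1)+O(M)$.

Measure $\hat O=i(\hat J_+-\hat J_-)$. Equation (1) gives $\langle\hat O\rangle=2\sqrt\kappa\,\langle\hat K_-\rangle\sin\theta$. At $\theta=0$ it gives
$${\rm Var}(\hat O)=\kappa\langle\hat O_0^2\rangle+M[A(N_S+1)+N_BN_S].$$
The inequality $\mathcal J\ge(\partial_\theta\langle\hat O\rangle)^2/{\rm Var}(\hat O)$ now yields
$$\liminf_{M\to\infty}\frac{\mathcal J_M}M\ge\frac{4\kappa N_S(N_S+1)}{\kappa\epsilon+A(N_S+1)+N_BN_S}.$$
By phase covariance, the QFI of this probe is the same at every $\theta$. Letting $\epsilon\to0$ proves Theorem 4.
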